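\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\sd}{\mathsf{sd}}
\newcommand{\pdata}{p_{\mathsf{data}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Diffusion Sampling Needs Nearly $\sqrt d$ Steps\\ Even with Exact Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

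\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for diffusion models contain one term for score estimation and another for discretization. Published lower bounds for general samplers exploit the first: they supply a score estimate that is accurate on average and uninformative where it is queried. We show that the same number of steps is needed when there is no estimation error. Every sampler for $d$-dimensional targets requires $\Omega(\sqrt{d/\log d})$ evaluations of the exact score to reach total variation distance $0.99$. The sampler may be randomized and adaptive, may query any point at any noise level, and may compute without limit on exact real answers. The bound matches recent algorithms up to logarithmic factors, so the query complexity of diffusion sampling with exact scores is $\widetilde\Theta(\sqrt d)$. For targets with $L$-Lipschitz scores, we obtain the lower bound $\widetilde\Omega(\sqrt{\min\{d,L\}})$.
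\end{abstract}

\section{Introduction}

A diffusion model generates data by undoing the addition of Gaussian noise \citep{ho2020,song2021}. Its forward process carries the data distribution to a Gaussian. Its reverse process returns along the same marginals, guided by their score functions. Each step of the reverse process evaluates a large neural network, so the number of score evaluations determines the cost of a sample.

Convergence theory bounds the sampling error by a score estimation term plus a discretization term \citep{chen2023}. The second term sets the number of steps, and much work has gone into reducing it. \citet{benton2024} obtained a number of steps nearly linear in the dimension $d$. \citet{jiao2024} proved the instance-dependent bound
\[
\widetilde O\big(\min\{d,\ d^{2/3}L^{1/3},\ d^{1/3}L\}\,\varepsilon^{-2/3}\big)
\]
for total variation (TV) error $\varepsilon$, where $L$ is a non-uniform Lipschitz constant of the scores. \citet{ccdr2026} made the dependence on $1/\varepsilon$ polylogarithmic. Most recently, \citet{settling2026} and \citet{wang2026} showed that $\widetilde O(\sqrt d)$ sufficiently accurate evaluations suffice for general targets.

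It is natural to ask how much of this cost belongs to sampling itself. \citet{xun2026} proved a lower bound of $\widetilde\Omega(\sqrt d)$, but their proof uses an adversarial score estimate. That estimate has small error under the noisy data, and it may be entirely wrong at the points that a sampler visits. The result therefore does not apply when the error is measured along the sampler's iterates, as it is in \citet{jiao2024}. Nor does it exclude a sampler that needs only a few evaluations of the true score. \citet{wang2026} end their paper by asking whether the $\sqrt d$ barrier persists when the scores are known to be exact.

\subsection{Our contributions}

We prove that the barrier on the number of evaluations persists. There is a family of targets on which every sampler with $q$ exact score queries has average TV error at least
\[
1-C(q+1)\sqrt{\frac{\log d}{d}}.
\]
Each target is a distribution on the sphere of radius $\sqrt d$, convolved with $\mathcal N(0,I_d)$. The result compares with earlier work as follows.

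\begin{itemize}
\item \textbf{Lower bounds for inexact scores.} The bounds of \citet{xun2026}, \citet{settling2026} and \citet{wang2026} need a positive error tolerance, as do the bounds on parallel rounds of \citet{kou2026}. For instance, the square-root term in \citet[Theorem 1.2]{settling2026} is $\sqrt{d/\log(e/\varepsilon_{\mathsf{score}})}$, which vanishes as $\varepsilon_{\mathsf{score}}\to0$. At $\varepsilon_{\mathsf{score}}=0$, we obtain the order that this term has at inverse-polynomial error.

\item \textbf{Lower bounds for exact information.} The $\Omega(\sqrt d)$ bound of \citet{jiao2025} uses exact scores, but concerns the DDPM update on a Gaussian target. \citet{liu2026} bounds the number of bits needed to sample a Gaussian. \citet{anari2024} prove a lower bound of $\widetilde\Omega(d^{1/3})$ parallel rounds for a different exact oracle, which returns conditional marginals on a discrete product space. Our theorem concerns the score oracle, covers all algorithms, and places no limit on precision.

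\item \textbf{Upper bounds.} Our bound matches the algorithm of \citet{settling2026} up to logarithmic factors. In the worst case, then, exact scores are no more useful than polynomially accurate ones.
\end{itemize}

We take from \citet{xun2026} the use of a random codebook whose structure becomes visible in a window of width about $d^{-1/2}$. Spreading mass over all windows also appears in \citet{settling2026} and \citet{wang2026}. Two further ingredients are needed for exact scores. The first is a family in which the codebook is public and the unknown is a \emph{distance} to the codebook. Every query, including one aimed at a codeword, is then sensitive to only one window of distances. The second is a random perturbation of the target that conceals the small amount of information leaking from other windows. Removing this perturbation near one window takes many queries near that same window.

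\medskip
\noindent\textbf{Organization.} Section~\ref{sec:prelim} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} proves the main theorem from five lemmas, whose proofs are in the appendices. Section~\ref{sec:discussion} discusses what remains open.

\section{Preliminary}\label{sec:prelim}

\subsection{Score-based diffusion models}

\noindent\textbf{Forward process.} Let $V$ be a random vector in $\R^d$ and let $\xi\sim\mathcal N(0,I_d)$ be independent of it. For $\tau>0$, write $p_\tau$ for the density of $V+\sqrt\tau\,\xi$. Our target is $\pdata=p_1$. The forward process has marginals
\[
X_{\overline\alpha}=\sqrt{\overline\alpha}\,X+\sqrt{1-\overline\alpha}\,\xi',\qquad 0<\overline\alpha\le1,
\]
where $X\sim\pdata$ and $\xi'\sim\mathcal N(0,I_d)$ are independent. Thus $X_{\overline\alpha}/\sqrt{\overline\alpha}\sim p_{1/\overline\alpha}$. One may equally regard $V$ as the data and $p_1$ as the early-stopped target.

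\medskip
\noindent\textbf{Score functions.} Tweedie's formula gives
\begin{equation}\label{eq:tweedie}
s^\star_\tau(y):=\nabla\log p_\tau(y)=\frac{\E[V\mid V+\sqrt\tau\,\xi=y]-y}{\tau}.
\end{equation}
With $\tau=1/\overline\alpha$, the score of $X_{\overline\alpha}$ is $x\mapsto\sqrt\tau\,s^\star_\tau(\sqrt\tau\,x)$. Its Jacobian is
\begin{equation}\label{eq:jacobian}
-I_d+\tau^{-1}\,\mathsf{Cov}(V\mid V+\sqrt\tau\,\xi=\sqrt\tau\,x).
\end{equation}

\subsection{Sampling algorithms}

\begin{definition}
A \emph{$q$-query sampler} chooses at most $q$ pairs $(\tau,y)\in(0,\infty)\times\R^d$ in sequence and receives $s^\star_\tau(y)$ for each. It then outputs a point $\wh Y\in\R^d$. Each query, and the output, is an arbitrary measurable function of the earlier answers and a random seed.
\end{definition}

The levels $\tau\ge1$ give all the scores of the forward process. We also permit $\tau<1$, which can only help the sampler.

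\medskip
\noindent\textbf{Our goal.} We seek the least $q$ for which one sampler can make $\TV(\pdata,p_{\wh Y})$ small on a whole class of targets.

\medskip
\noindent\textbf{Notation.} The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants stay fixed. We write $|\cdot|$ for the Euclidean norm on $\R^d$ or $\mathbb C^d$, and extend $\ip{\cdot}{\cdot}$ bilinearly. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

The lower bound already holds for the following restricted targets.

\begin{assumption}\label{ass:radius}
For a known number $d_0\in[2,d]$, we have $|V|^2\le d_0$ almost surely.
\end{assumption}

Such a target has a smooth positive density and second moment at most $2d$. By \eqref{eq:jacobian}, every score of its forward process is globally $d_0$-Lipschitz. In particular, its non-uniform Lipschitz constant in the sense of \citet[Definition 2]{jiao2024} is at most $d_0$.

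\subsection{Lower bound}

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is a probability distribution $\Pi$ over targets with $|V|=\sqrt d$ such that, for every $q\ge0$ and every $q$-query sampler,
\[
\E_{\pdata\sim\Pi}\big[\TV(\pdata,p_{\wh Y})\big]\ \ge\ 1-C(q+1)\sqrt{\frac{\log d}{d}}.
\]
\end{theorem}

The proof is in Section~\ref{sec:analysis}. We first describe two implications.

\medskip
\noindent\textbf{Iteration complexity.} For large $d$, TV error $0.99$ on all these targets requires $q\ge c\sqrt{d/\log d}$. The same holds for the worst-case expected number of queries. Indeed, stopping a sampler at $200$ times that expectation changes its output law by at most $0.005$ in TV.

\medskip
\noindent\textbf{Independence from the error model.} The exact score has zero error in every norm, under the noisy data and along any trajectory. It is also a gradient field and is consistent across noise levels. No assumption of these kinds on a score estimate can therefore remove the lower bound.

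\begin{remark}
It matters that the oracle returns scores rather than densities. For the targets of Section~\ref{sec:step1}, a value of $p_1$ far out along a unit vector $u$ gives the density of $V/\sqrt d$ at $u$, to any desired accuracy at a point of continuity. This tells on which side of the hidden band $u$ lies. Binary search then finds the band with $O(\log d)$ density evaluations, and Lemma~\ref{lem:targets} gives a sample with TV error $O(1/d)$.
\end{remark}

\subsection{Extension to instance-dependent parameters}

\begin{corollary}\label{cor:tight}
Let $0<\varepsilon\le0.99$ and $C\le d_0\le d$. The least $q$ for which a $q$-query sampler has TV error at most $\varepsilon$ on all targets satisfying Assumption~\ref{ass:radius} obeys
\[
c\sqrt{d_0/\log d_0}\ \le\ q\ \le\ C\sqrt{d_0}\,\log^6(d/\varepsilon).
\]
In particular, if $\min\{d,L\}\ge C$, then sampling all targets with $L$-Lipschitz scores and second moment at most $2d$ requires $\widetilde\Omega(\sqrt{\min\{d,L\}})$ exact queries.
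\end{corollary}

\begin{proof}
Place the vectors $V$ of Theorem~\ref{thm:main}, for dimension $\lfloor d_0\rfloor$, in the first coordinates of $\R^d$. The other score coordinates are known in advance, and projection does not increase TV. This proves the lower bounds.

For the upper bound we use \citet[Theorem 1.1]{settling2026} with zero score error. Given $\E|V|^2\le d$, $\delta\in(0,1)$ and $\eta\in(0,1]$, their algorithm samples $V+\sqrt\delta\,\xi$ to TV error $\varepsilon$ with
$C(\sqrt{d_\star}+\eta d_\star)\log^6(2d/(\eta\delta\varepsilon))$
queries. Here $d_\star\le d$ is any supplied upper bound on
$1\vee\inf_{\varrho>0}\{\log\mathcal N_\varrho+\varrho^2/\delta\}\wedge d$,
where $\mathcal N_\varrho$ is the $\varrho$-covering number of the support of $V$. Rescale the target by $1/2$, so that $\delta=1/4$. One ball of radius $\sqrt{d_0}/2$ covers the support, so we may take $d_\star=d_0$ and $\eta=d_0^{-1/2}$.
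\end{proof}

The same upper bound, with $d_\star=d$, covers all targets with $\E|V|^2\le d$. Their exact-score query complexity is thus $\widetilde\Theta(\sqrt d)$.

\section{Analysis}\label{sec:analysis}

This section proves Theorem~\ref{thm:main}. By enlarging its constant, we may assume that $d$ is large and $q\le\sqrt d$.

Let $\sigma$ be the uniform probability measure on the unit sphere $\Sph\subset\R^d$. For a finite signed measure $\nu$ on $\Sph$, define the entire function
\[
\wh\nu(\theta)=\int e^{\ip{\theta}{z}}\,\nu(\mathrm dz),\qquad\theta\in\mathbb C^d.
\]
If the law of $V/\sqrt d$ is proportional to a positive measure $\mu$ on $\Sph$, then \eqref{eq:tweedie} becomes
\begin{equation}\label{eq:oracle}
s^\star_\tau(y)=\frac1\tau\Big(\sqrt d\,\frac{\nabla\wh\mu(\theta)}{\wh\mu(\theta)}-y\Big),\qquad\theta=\frac{\sqrt d\,y}{\tau}.
\end{equation}
We therefore identify a query with $\theta\in\R^d$ and its answer with $\nabla\wh\mu(\theta)/\wh\mu(\theta)$. We often use the bound $|\wh\nu(\zeta)|\le e^{|\zeta-\theta|}\wh\nu(\theta)$, valid for $\nu\ge0$ and real $\theta$.

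\subsection{Step 1: construct the targets}\label{sec:step1}

Let $g(a)\propto(1-a^2)^{(d-3)/2}$ be the density of one coordinate under $\sigma$, and let $\overline g(a)=\int_a^1g$. We recall that $\overline g(a)\le e^{-da^2/2}$ for $a\ge0$, and that $g\le Cd\,\overline g$ on $[0,0.95]$. Put $\kappa=10^{-3}$ and $N=2\lceil e^{\kappa d}\rceil$.

\begin{lemma}\label{lem:code}
There is a set $\mathcal C=-\mathcal C\subset\Sph$ of $N$ codewords such that every spherical cap $A$ satisfies
\begin{equation}\label{eq:caps}
\big|\,\#(\mathcal C\cap A)-N\sigma(A)\big|\le C\big(d\sqrt{N\sigma(A)}+d^2\big).
\end{equation}
Moreover, for each $u\in\Sph$, at most one codeword $x$ has $\ip ux>0.75$, and the \emph{height} $h(u):=\max_{x\in\mathcal C}\ip ux$ satisfies $N\overline g(h(u))\le Cd^2$ and $h(u)\ge0.04$.
\end{lemma}

Fix this codebook; the sampler may know it. Let $t_i=0.8+i/(10d)$ for $0\le i\le d$, and let $t_{d+1}=1$. For $x\in\mathcal C$ and $0\le i\le d$, define the \emph{cell}
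\[
A_{x,i}=\{z\in\Sph:\ t_i\le\ip zx<t_{i+1}\},
\]
adding the point $x$ to $A_{x,d}$. The cells are disjoint by Lemma~\ref{lem:code}. Set
\[
\nu_{x,i}=\frac1N\,\sigma(\,\cdot\mid A_{x,i}),\qquad\nu_i=\sum_{x\in\mathcal C}\nu_{x,i}.
\]
Thus $\nu_i$ is the uniform distribution on the band of heights between $t_i$ and $t_{i+1}$. We call $\sigma$ and the measures $\nu_{x,i}$ the \emph{pieces}.

Let $G_\circ$ and $G_{x,i}$ be independent copies of the random polynomial
\begin{equation}\label{eq:noise}
G(z)=\sum_{\alpha\in\mathbb N_0^d:\ |\alpha|\le d}d^{-4|\alpha|-4}\,\xi_\alpha z^\alpha,\qquad\xi_\alpha\overset{\mathrm{i.i.d.}}{\sim}\mathcal N(0,1),
\end{equation}
where $|\alpha|$ is the total degree. The reference measure is
\[
\mu_\circ=(1+G_\circ)\,\sigma+d^{-2}\sum_{i=0}^d\sum_{x\in\mathcal C}(1+G_{x,i})\,\nu_{x,i}.
\]
For $j\in\mathcal J:=\{j:0.83\le t_j\le0.87\}$, define
\begin{equation}\label{eq:muj}
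\mu_j=\one_{\{h\ge t_j\}}\mu_\circ+\frac1d\,\one_{\{h<t_j\}}\mu_\circ+\Big(1-\frac1d\Big)\big(1+jd^{-2}+G_\circ\big)\,\nu_j.
\end{equation}
Informally, $\mu_j$ moves most of the mass below height $t_j$ into band $j$. On either side of that band, it is a constant multiple of $\mu_\circ$.

\begin{lemma}\label{lem:targets}
There is an event $\mathcal E$ of probability at least $1/2$ on which the following holds for all $j\in\mathcal J$. The measure $\mu_j$ is positive, and its normalization is within $C/d$ of $\nu_j$ in TV. If $V/\sqrt d$ has this normalized law, then $\pdata(\mathcal Y_j)\ge1-C/d$, where
\[
\mathcal Y_j=\Big\{y\in\R^d:\ \Big|\max_{x\in\mathcal C}\ip yx/\sqrt d-t_j\Big|\le2\sqrt{(\log d)/d}\Big\}.
\]
\end{lemma}

The distribution $\Pi$ draws $j$ uniformly from $\mathcal J$, draws the polynomials conditionally on $\mathcal E$, and returns this target. Until the last step we use the unconditioned polynomials. We write $\|\cdot\|_{L^2}$ and $\sd(\cdot)$ for the $L^2$ norm and standard deviation over their coefficients.

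\subsection{Step 2: assign a location to each query}

The ratio in \eqref{eq:oracle} is unchanged when $\mu$ is multiplied by a constant. A query will therefore struggle to distinguish $\mu_j$ from $\mu_\circ$ if either of the following measures has a small transform near it:
\begin{align}
\Delta_j^+&:=\mu_j-\mu_\circ=\Big(1-\frac1d\Big)\Big[(1+jd^{-2}+G_\circ)\nu_j-\one_{\{h<t_j\}}\mu_\circ\Big],\label{eq:plus}\\
\Delta_j^-&:=d\cdot\mu_j-\mu_\circ=(d-1)\Big[(1+jd^{-2}+G_\circ)\nu_j+\one_{\{h\ge t_j\}}\mu_\circ\Big].\label{eq:minus}
\end{align}
The next lemma says that one of them does, unless $t_j$ is close to a location determined by the query. Let $\lambda(\theta)=d$ if $|\theta|\le d^3$, and let $\lambda(\theta)=|\theta|$ otherwise.

\begin{lemma}[Locality]\label{lem:local}
There are constants $c_1,C_1>0$, and for each $\theta\in\R^d$ a location $\ell(\theta)\in[0.8,0.9]$ and a piece $\nu^\theta$, with the following properties. Write
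\[
w=C_1\sqrt{(\log d)/d},\qquad M(\theta)=\wh{\nu^\theta}(\theta),\qquad E_r(\theta)=M(\theta)\,e^{-c_1\lambda(\theta)r^2}.
\]
\begin{enumerate}
\item[(i)] If $|\theta-\theta'|\le3$, then $|\ell(\theta)-\ell(\theta')|\le C/\sqrt d\le w$.
\item[(ii)] If $\ell(\theta)\in[0.81,0.89]$, then $\nu^\theta=\nu_{x,i}$ for a cell with $|t_i-\ell(\theta)|\le w$.
\item[(iii)] If $i<d$ and $r=|t_i-\ell(\theta)|\ge w$, then $\wh\nu_{x,i}(\theta)\le E_r(\theta)$ for every $x\in\mathcal C$.
\item[(iv)] If $j\in\mathcal J$ and $r=|t_j-\ell(\theta)|\ge w$, then
\[
\big\|\wh{\Delta_j^\pm}(\zeta)\big\|_{L^2}\le E_r(\theta)\qquad\text{for all }\zeta\in\mathbb C^d\text{ with }|\zeta-\theta|\le1/4,
\]
where $\pm$ is the sign of $\ell(\theta)-t_j$.
\end{enumerate}
\end{lemma}

The location depends only on $\theta$ and the codebook. The proof is in Appendix~\ref{app:local}.

\subsection{Step 3: conceal the remaining signal}

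Lemma~\ref{lem:local} alone is not enough, because exact answers reveal arbitrarily small signals. A sampler can also combine answers, for example by finite differences, to cancel the random polynomials. We must compare signal with noise for every linear combination of the answers.

Define two Gaussian fields with values in $\R^{d+1}$:
\[
O_\circ(\theta)=\big(\wh\mu_\circ(\theta),\nabla\wh\mu_\circ(\theta)\big),\qquad
O_j(\theta)=\big(\wh\mu_j(\theta),\nabla\wh\mu_j(\theta)\big)\times
\begin{cases}1,&\ell(\theta)\ge t_j,\\ d,&\ell(\theta)<t_j.\end{cases}
\]
The answer for the target $\mu_j$ is obtained by dividing the last $d$ entries of $O_j(\theta)$ by the first.

Let $W=C_2w$, where $C_2\ge2$ is a sufficiently large constant. A list of distinct queries $\theta_1,\dots,\theta_q$ is \emph{sparse at $j$} if
\begin{equation}\label{eq:sparse}
\#\{i:\ |\ell(\theta_i)-t_j|\le r\}\le r/W\qquad\text{for all }r>0.
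\end{equation}

\begin{lemma}[Masking]\label{lem:mask}
Suppose that $\theta_1,\dots,\theta_q$ is sparse at $j\in\mathcal J$. Let $\mathbf O_\circ,\mathbf O_j\in\R^{q(d+1)}$ collect the values of the two fields at these points. Then $\mathbf O_\circ$ has nonsingular covariance, and
\[
\big\|\ip{\mathbf f}{\mathbf O_j-\mathbf O_\circ}\big\|_{L^2}\le d^{-9}\,\sd\big(\ip{\mathbf f}{\mathbf O_\circ}\big)\qquad\text{for all }\mathbf f\in\R^{q(d+1)}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:mask}, compares two exponents. A query located at distance $r$ from $t_j$ carries a signal of relative size $e^{-cdr^2}$. Only the $k=O(r/W)$ queries located within $O(r)$ of $t_j$ help to cancel its noise, and they reduce it by a factor of at most $d^{O(k^2)}$. With $W$ a large multiple of $\sqrt{(\log d)/d}$, the noise still dominates.

\subsection{Step 4: putting everything together}

Fix the sampler's seed. We may assume that it queries exactly $q$ distinct values of $\theta$, by answering repeats from memory and adding dummy queries. Run it on $O_\circ$ or $O_j$, supplying the ratio described above, or zero if the denominator vanishes. Let $\Prob_\circ$ and $\Prob_j$ be the laws of the resulting transcripts of field values. The queries and the output are functions of the transcript.

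\begin{lemma}\label{lem:transcript}
We have $\displaystyle\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\TV(\Prob_\circ,\Prob_j)\le CqW+Cd^{-7}$.
\end{lemma}

Any fixed point belongs to $\mathcal Y_j$ for at most a fraction $CW$ of the indices $j\in\mathcal J$. Lemma~\ref{lem:transcript} therefore gives
\[
\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Prob_j(\wh Y\in\mathcal Y_j)
\le\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Prob_\circ(\wh Y\in\mathcal Y_j)+CqW+Cd^{-7}\le C(q+1)W.
\]
Average over the seed and condition on $\mathcal E$, which at most doubles this bound. On $\mathcal E$, the supplied answers are the exact scores of the target. By Lemma~\ref{lem:targets},
\[
\E_\Pi\big[\TV(\pdata,p_{\wh Y})\big]\ge\E_\Pi\big[\pdata(\mathcal Y_j)-p_{\wh Y}(\mathcal Y_j)\big]\ge1-\frac Cd-C(q+1)W.
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Discussion}\label{sec:discussion}

The worst-case number of exact score evaluations needed for a sample is $\sqrt d$, up to logarithmic factors. Further polynomial savings must come from the structure of the target or from a stronger oracle.

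Several questions remain. The logarithmic factors in Corollary~\ref{cor:tight} do not match. For the full class of targets with $L$-Lipschitz scores and $L\ll d$, we do not know whether the exponent $1/2$ of $L$ is optimal. Our proof counts evaluations, and gives no bound on parallel rounds or on distinct noise levels; by \eqref{eq:oracle}, one level can simulate all the others on our targets. It also does not cover an oracle for the full Jacobian of the score. Finally, our targets have exponentially many parameters, and it would be useful to find hard targets with short descriptions.

\appendix

\section{Proof of key lemmas}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Write $\theta=\beta u$ with $\beta\ge0$ and $u\in\Sph$. Put $D=d+\beta$, $a_x=\ip ux$, $a^*=h(u)$ and $J=[0.8,0.9]$. Let $x^*$ attain $a^*$. Since $\mathcal C=-\mathcal C$, we have $|a_x|\le a^*$ for all $x$.

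\medskip
\noindent\textbf{The kernel.} Let $\Lambda(r)$ be the logarithm of the moment generating function of one coordinate of a uniform unit vector in $\R^{d-1}$. The product formula for Bessel functions \citep[\S15.41]{watson1944} gives $\Lambda(r)=\psi(r^2)$, where $\psi(v)=\sum_n\log(1+v/j_n^2)$ for positive numbers $j_n$. Hence $\psi$ is increasing and concave, and $v\psi'(v)$ is increasing. Moreover,
\begin{equation}\label{eq:bessel}
\frac r{d+r}\le\Lambda'(r)\le\min\Big\{1,\frac r{d-1}\Big\}.
\end{equation}
To see this, note that $\Lambda'\le1$ and that $\Lambda'(r)/r$ decreases from $1/(d-1)$. In particular $\Lambda''\le\Lambda'/r$. Bessel's equation reads $1=\Lambda''+(\Lambda')^2+(d-2)\Lambda'/r$, and its right side is at most $\Lambda'(1+d/r)$.

The average of $e^{\ip\theta z}/\wh\sigma(\theta)$ over the latitude $\{z:\ip zx=t\}$ is $K(t,a_x)$, where
\[
K(t,a)=\frac1{\wh\sigma(\theta)}\exp\Big(\beta ta+\Lambda\big(\beta\sqrt{(1-t^2)(1-a^2)}\big)\Big).
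\]
Averaging over a uniform $x\in\Sph$ gives $\int K(t,a)g(a)\,\mathrm da=1$. We define $\ell=\ell(\theta)$ as the maximizer of $K(\cdot,a^*)$ on $J$, with $\ell(0)=0.9$.

\begin{lemma}\label{lem:kernel}
The kernel has the following properties.
\begin{enumerate}
\item[(K1)] $\log K$ is concave in each variable.
\item[(K2)] For $0\le t\le t'\le1$, the ratio $K(t',a)/K(t,a)$ is nondecreasing in $a\in[0,1]$.
\item[(K3)] For $t\in[0.8,0.91]$, we have $|\partial_t\log K|\le4\beta$. If also $a\le0.78$, then $\partial_a\log K\ge\beta/20$.
\item[(K4)] If $\beta\le d/50$, then $\ell=0.9$. If $\beta\ge\kappa d/2$, then
\begin{equation}\label{eq:peak}
K(t,a^*)\le e^{-c\beta(t-\ell)^2}K(\ell,a^*)\qquad\text{for }t\in J.
\end{equation}
This extends to $t\in[\ell,1]$ when $\ell<0.9$, and to $t\in[0,1]$ when $0.8<\ell<0.9$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $v=\beta^2(1-t^2)(1-a^2)$, differentiation and \eqref{eq:bessel} give
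\begin{gather*}
\partial_t\log K=\beta a-\frac{2t}{1-t^2}\,v\psi'(v)=\beta a-\beta t\sqrt{\frac{1-a^2}{1-t^2}}\,\Lambda'(\sqrt v),\\
\partial_t^2\log K\le-2\beta^2(1-a^2)\psi'(v)\le-\beta^2(1-a^2)/D.
\end{gather*}
These formulas and the symmetry $K(t,a)=K(a,t)$ give (K1)--(K3). By \eqref{eq:bessel}, $\partial_t\log K(t,a^*)\ge\beta(0.04-\beta/(d-1))$, which proves the first claim of (K4). If $a^*>0.95$, this derivative is at least $\beta/4$ on $J$, so $\ell=0.9$ and \eqref{eq:peak} holds. If $a^*\le0.95$ and $\beta\ge\kappa d/2$, then $\log K(\cdot,a^*)$ is $c\beta$-strongly concave on $[0,1]$. This gives \eqref{eq:peak} and both extensions.
\end{proof}

\noindent\textbf{Sums over the codebook.} Define
\[
\Phi(t)=\frac1N\sum_{x\in\mathcal C}K(t,a_x),\qquad M_*=\max_{\text{pieces }\nu}\wh\nu(\theta),\qquad m=\frac{M_*}{\wh\sigma(\theta)}\ge1.
\]
Then $\wh\nu_i(\theta)/\wh\sigma(\theta)$ is an average of $\Phi$ over $[t_i,t_{i+1}]$. Below, $\delta(t)$ denotes a quantity $d^Ce^{-cd(t-\ell)^2}$ whose constants may change between occurrences.

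\begin{lemma}\label{lem:sums}
Suppose that $\beta\le2d^3$. Then:
\begin{enumerate}
\item[(a)] $K(t,a_x)/N\le\delta(t)m$ for $t\in J$ and $x\in\mathcal C$.
\item[(b)] $\Phi(t)\le d^Cm$ for $t\in J$, and $|\Phi(t)-1|\le\delta(t)m$ for $t\in[0.8,\ell]$.
\item[(c)] If $\ell<0.9$, then $\Phi(t)\le\delta(t)m$ for $t\in[\ell,1]$.
\item[(d)] If $0.8<\ell<0.9$, then $\max_{x,i}\wh\nu_{x,i}(\theta)\ge d^{-C}M_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:crude}
K(t,a)\le d^CNm\qquad\text{for }t\in J,\ a\le a^*.
\end{equation}
Let $\overline K(t,a)=\int_t^1K(t',a)g(t')\,\mathrm dt'/\overline g(t)$ be the average over a cap. The interval $[t,t+d^{-3}]$ carries at least a fraction $d^{-3}$ of this cap, so (K3) gives $K(t,a)\le d^C\overline K(t,a)$. Reflecting in the hyperplane that exchanges two cap centers shows that $\overline K(t,a)$ is nondecreasing in $a$. If $t_i\le t<t_{i+1}$, then $\overline g(t_i)\le C\overline g(t)$, and so $\overline K(t,a^*)\le C\overline K(t_i,a^*)$. Finally, $\overline K(t_i,a^*)$ is a convex combination of the numbers $N\wh\nu_{x^*,i'}(\theta)/\wh\sigma(\theta)\le Nm$. This proves \eqref{eq:crude}.

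\emph{(a).} Put $\overline a=\min\{a^*,0.75\}$. Every codeword other than $x^*$ has $a_x\le\overline a$. By (K3), it suffices to show that
\begin{equation}\label{eq:two}
K(t,a^*)+K(t,\overline a)\le\delta(t)Nm.
\end{equation}
If $\beta\le\kappa d/2$, this follows from $K\le e^\beta\le Ne^{-\kappa d/2}$. Otherwise, \eqref{eq:peak} and \eqref{eq:crude} bound the first term. When $a^*\le0.78$, the second term is at most the first. When $a^*>0.78$, it is at most $e^{-c\beta}K(t,0.78)$ by (K3), and \eqref{eq:crude} applies.

\emph{(b).} Fix $t\in J$. Let $\phi(a)=K(t,\min\{a,\overline a\})$ and $\varpi=K(t,\overline a)/N$. The function $\phi$ is nondecreasing, so the superlevel sets of $x\mapsto\phi(\ip ux)$ are caps. Integrating \eqref{eq:caps} over the levels in $[0,N\varpi]$ and using Cauchy--Schwarz yields
\[
\Big|\frac1N\sum_x\phi(a_x)-\int\phi g\Big|\le Cd\Big(\varpi\int\phi g\Big)^{1/2}+Cd^2\varpi.
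\]
Here $\int\phi g=1-T+N\varpi\,\overline g(\overline a)$, where $T=\int_{\overline a}^1K(t,a)g(a)\,\mathrm da$ and $N\overline g(\overline a)\le Cd^2$. The sum differs from $\Phi(t)$ only in the term $x^*$. Thus \eqref{eq:two} and $m\ge1$ give
\[
|\Phi(t)-1+T|\le\delta(t)m.
\]
This proves the first claim. For the second, we bound $T$ when $t\le\ell$. If $\beta\le\kappa d/2$, then $T\le e^\beta\overline g(\overline a)\le\delta(t)$. Otherwise, (K2) and \eqref{eq:peak} give
\begin{equation}\label{eq:uppertail}
\int_{a^*}^1K(t,a)g(a)\,\mathrm da\le\frac{K(t,a^*)}{K(\ell,a^*)}\int_{a^*}^1K(\ell,a)g(a)\,\mathrm da\le e^{-c\beta(t-\ell)^2}.
\end{equation}
If $\overline a<a^*$, the remaining part of $T$ is at most $d^CNm\,\overline g(0.75)\le e^{-cd}m$, by \eqref{eq:crude}.

\emph{(c).} Here $\beta>d/50$. For $t\ge\ell$, (K2) and \eqref{eq:peak} imply
\begin{equation}\label{eq:lowertail}
K(t,a)\le e^{-c\beta(t-\ell)^2}K(\ell,a)\qquad\text{for }|a|\le a^*.
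\end{equation}
Negative values of $a$ are covered by the identity $K(t,-a)=e^{-2\beta ta}K(t,a)$. Sum over the codebook and use $\Phi(\ell)\le d^Cm$.

\emph{(d).} Again $\beta>d/50$, and now $a^*\le0.95$. Consider the probability densities $K(t,\cdot)g(\cdot)$ on $[-1,1]$, which are log-concave by (K1). At $t=0.75$, the mass above $a^*$ is at most $e^{-cd}$ by \eqref{eq:uppertail}. At $t=0.95$, the mass in $[-a^*,a^*]$ is at most $e^{-cd}$ by \eqref{eq:lowertail}, and the mass below $-a^*$ is at most $e^{-2\beta ta^*}$. By continuity, $a^*$ is the median for some $t\in[0.75,0.95]$.

A unimodal density on $[-1,1]$ is at least $1/4$ at its median. Since $\ell$ maximizes $K(\cdot,a^*)$ on $[0,1]$,
\[
K(\ell,a^*)\ge\frac1{4g(a^*)}\ge\frac{c}{d\,\overline g(a^*)}\ge cd^{-3}N.
\]
The interval $[t_i,t_{i+1})$ containing $\ell$ contains an interval of length $d^{-3}$ adjacent to $\ell$. On it, $K(\cdot,a^*)\ge cK(\ell,a^*)$ by (K3). Also, $g$ varies by a bounded factor on $[t_i,t_{i+1}]$. Hence $\wh\nu_{x^*,i}(\theta)\ge d^{-C}\wh\sigma(\theta)$, which proves (d).
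\end{proof}

We now prove the four assertions of Lemma~\ref{lem:local}.

\medskip
\noindent\textbf{Continuity of the location.} The location maximizes
\[
\varphi_\theta(t)=t\,\theta_\parallel+\Lambda\big(\sqrt{1-t^2}\,\theta_\perp\big),\qquad
\theta_\parallel=\max_x\ip\theta x,\quad\theta_\perp=\min_x\operatorname{dist}(\theta,\R x).
\]
Both $\theta_\parallel$ and $\theta_\perp$ are $1$-Lipschitz in $\theta$. Thus $|\varphi_\theta-\varphi_{\theta'}|\le6$ when $|\theta-\theta'|\le3$. If $\beta\ge\kappa d/2$, then \eqref{eq:peak} gives $c\beta(\ell(\theta)-\ell(\theta'))^2\le12$. Otherwise both locations equal $0.9$. This proves (i).

\medskip
\noindent\textbf{The case $\beta\le d^3$.} If $\ell\in[0.81,0.89]$, let $\nu^\theta$ be the cell measure with the largest transform at $\theta$. Otherwise let it be the piece with the largest transform. Part (d) of Lemma~\ref{lem:sums} gives $M(\theta)\ge d^{-C}M_*$. Parts (a) and (c) then give (ii), provided $C_1$ is large.

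For (iii) and (iv), it suffices to prove bounds of the form
\begin{equation}\label{eq:form}
d^Ce^{-cdr^2}M_*,
\end{equation}
since we can then choose $c_1$ small and $C_1$ large. Part (a) gives (iii).

For (iv), note that $\|G(z)\|_{L^2}\le1$ on $\Sph$. Suppose first that $\ell<t_j$. Since $\one_{\{h\ge t_j\}}\sigma\le\sum_{i\ge j}\nu_i$, Minkowski's inequality and \eqref{eq:minus} give
\[
\big\|\wh{\Delta_j^-}(\zeta)\big\|_{L^2}\le Cd\sum_{i\ge j}\wh\nu_i(\theta).
\]
Part (c) bounds this by \eqref{eq:form}.

Suppose next that $\ell>t_j$. The bracket in \eqref{eq:plus} equals
\begin{equation}\label{eq:four}
(1+G_\circ)\one_{\{h\ge t_j\}}\sigma-d^{-2}\sum_{i<j}\sum_xG_{x,i}\nu_{x,i}
+d^{-2}\sum_{i<j}(\nu_j-\nu_i)+(1+G_\circ)(\nu_j-\sigma).
\end{equation}
On the cell $A_{x,i}$ we have $\sigma=N\sigma(A_{x,i})\nu_{x,i}$. The transform of the first term therefore has $L^2$ norm at most $CN^2\overline g(0.8)M_*\le e^{-cd}M_*$. The summands of the second term are independent and centered. By (a) and (b), its transform has squared $L^2$ norm at most
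\[
C\sum_{i<j}\sum_x\wh\nu_{x,i}(\theta)^2\le C\max_{x,\,i<j}\wh\nu_{x,i}(\theta)\sum_{i<j}\wh\nu_i(\theta)\le d^Ce^{-cdr^2}M_*^2.
\]

For the last two terms, let $H=\wh\nu_i-\wh\sigma$ with $i\le j$. By (i) and (b), $|H|$ obeys \eqref{eq:form} at all real points within distance $3$ of $\theta$. At complex points within that distance, $|H|\le d^CM_*$. The two-constants theorem \citep[\S4.3]{ransford1995} says that a holomorphic function bounded by $B$ on the upper half-disc of radius $2$, and by $\epsilon B\le B$ on its diameter, is bounded by $\epsilon^cB$ on the segment $[0,\mathrm i]$. Apply it to $s\mapsto H(\theta+v+sv')$ for real vectors with $|v|\le1$ and $|v'|=1$. It follows that $|H|$ obeys \eqref{eq:form} on the complex ball of radius $1$ about $\theta$.

Only the factor $G_\circ$ remains. The transform of $z^\alpha(\nu_j-\sigma)$ is $\partial^\alpha H$, with $i=j$. On the ball of radius $1/2$, Cauchy's estimate bounds this by $(2d^{3/2})^{|\alpha|}$ times \eqref{eq:form}, because $\alpha!\le d^{|\alpha|}$. There are at most $d^n$ multi-indices of degree $n$, and $\sum_nd^n(2d^{3/2})^nd^{-4n-4}\le1$. So all four terms of \eqref{eq:four} obey \eqref{eq:form}.

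\medskip
\noindent\textbf{The case $\beta>d^3$.} Let $a^\circ$ be the point of $J$ nearest to $a^*$. By \eqref{eq:bessel}, $\varphi_\theta(t)$ is within $d\log D$ of $\beta\cos(\arccos t-\arccos a^*)$, whose maximizer on $J$ is $a^\circ$. Then \eqref{eq:peak} gives $c\beta(\ell-a^\circ)^2\le2d\log D$, so $|\ell-a^\circ|\le d^{-1/2}$.

Let $\nu^\theta$ be the measure of the cell containing $u$, or $\sigma$ if there is no such cell. This gives (ii). The support of $\nu^\theta$ contains a spherical ball of radius $1/D$ lying within $3/D$ of $u$, and on it $\nu^\theta\ge\sigma/N$. Hence $M(\theta)\ge e^\beta D^{-2d}$.

The height is $1$-Lipschitz. The measure $\Delta_j^+$ is supported on $\{h\le t_{j+1}\}$, and $\Delta_j^-$ on $\{h\ge t_j\}$. Thus each measure in (iii) and (iv) is supported at distance at least $r/2$ from $u$, where $\ip\theta z\le\beta-\beta r^2/8$. Its transform has $L^2$ norm at most
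\[
Cd\,e^{\beta-\beta r^2/8}\le CdD^{2d}e^{-\beta r^2/8}M(\theta)\le e^{-\beta r^2/16}M(\theta).
\]
The last step uses $r^2\ge1/d$ and $\beta>d^3$. This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:mask}}\label{app:mask}

We need two facts about polynomials. The first is a tensor-product form of Hermite's classical contour formula. Its bound does not depend on how close the nodes are to one another.

\begin{lemma}\label{lem:interp}
Let $U\subset\R^d$ be a subspace of dimension at most $3k$, where $1\le k\le\sqrt d$, and let $\theta_1,\dots,\theta_k\in U$. Let $\Omega$ be a connected component of the union of the open complex balls of radius $1/d$ about these points. Suppose that $\theta_1\in\Omega$ and put $D=d+|\theta_1|$. For every bounded holomorphic $H$ on $\Omega$, there is a polynomial $Q$ on $U$ with the following properties.
\begin{itemize}
\item Its value and first derivatives along $U$ agree with those of $H$ at the nodes in $\Omega$, and vanish at the other nodes.
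\item In orthonormal coordinates, $\deg Q\le6k^2$ and $\|Q\|_1\le D^{Ck^2}\sup|H|$.
\end{itemize}
\end{lemma}

\begin{proof}
Use orthonormal coordinates $l=1,\dots,m$ on $U$, and set $\rho=d^{-3}$. In coordinate $l$, form the union of the open discs of radius $\rho$ about $\theta_{1l},\dots,\theta_{kl}$. A \emph{box} is a product $B_1\times\dots\times B_m$ of connected components of these unions. Its diameter is at most $2k\rho\sqrt m<1/d$. Let $\mathcal B$ be the set of boxes containing a node in $\Omega$. Their closures lie in $\Omega$. With $\omega_l(s)=\prod_{i=1}^k(s-\theta_{il})^2$, define
\[
Q(\theta)=\sum_{B\in\mathcal B}\frac1{(2\pi\mathrm i)^m}\oint_{\partial B_1}\!\!\cdots\oint_{\partial B_m}H(\zeta)\prod_{l=1}^m\frac{1-\omega_l(\theta_l)/\omega_l(\zeta_l)}{\zeta_l-\theta_l}\,\mathrm d\zeta,
\]
where $\theta_l$ denotes coordinate $l$ of the variable $\theta$. Each factor is a polynomial of degree $2k-1$, so $\deg Q\le6k^2$.

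Expand the product for $\theta$ near a node. The term containing no $\omega_l$ is Cauchy's integral, which equals $H(\theta)$ if the node is in $B$ and zero otherwise. All other terms vanish to second order at the node. This proves the interpolation property.

To bound the coefficients, list the roots of $\omega_l$ with multiplicity as $s_1,\dots,s_{2k}$. Then
\[
\frac{1-\omega_l(s)/\omega_l(\zeta_l)}{\zeta_l-s}=\sum_{n=1}^{2k}\frac1{\zeta_l-s_n}\prod_{n'<n}\frac{s-s_{n'}}{\zeta_l-s_{n'}}.
\]
On the contours, $|\zeta_l-s_n|\ge\rho$ and $|\zeta_l|\le|\theta_1|+1$. Therefore
\[
\frac{1+|s_n|}{|\zeta_l-s_n|}\le1+\frac{1+|\zeta_l|}{\rho}\le D^5.
\]
Each of the $m$ factors thus has coefficient norm at most $2kD^{10k}$. There are at most $k$ boxes, and each contour has length at most $2\pi k\rho\le1$.
\end{proof}

The second fact realizes multiplication of a transform by $Q$ through a polynomial perturbation on the sphere.

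\begin{lemma}\label{lem:mult}
Let $\nu$ be a piece. Let $U$ be a subspace of dimension at most $d/2$, containing $x$ if $\nu=\nu_{x,i}$. There is a function $\chi$, nonnegative on the support of $\nu$, such that the following hold for each $1\le n\le d$.
\begin{enumerate}
\item[(a)] $\wh{\chi^n\nu}(\theta)\ge(d+|\theta|)^{-Cn}\,\wh\nu(\theta)$ for $\theta\in U$.
\item[(b)] For every polynomial $Q$ on $U$ of degree at most $n$, there is a polynomial $P$ on $\R^d$ with $\deg P\le4n$, $\|P\|_1\le d^{Cn}\|Q\|_1$, and $\wh{P\nu}=Q\cdot\wh{\chi^n\nu}$ on $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be the projection of $z$ onto $U$. Under $\nu$, it has density proportional to $\omega(y)=(1-|y|^2)^\gamma$ on a convex body $\mathcal K$, where $\gamma=(d-\dim U-2)/2$. For $\nu=\sigma$, this body is the unit ball; take $\chi(y)=1-|y|^2$ and $y_0=0$. For $\nu=\nu_{x,i}$, it is the part of the ball with $t_i\le\ip yx\le t_{i+1}$; take
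\[
\chi(y)=(1-|y|^2)(\ip yx-t_i)(t_{i+1}-\ip yx),\qquad y_0=\tfrac12(t_i+t_{i+1})x.
\]

For (a), let $D=d+|\theta|$ and consider the map $y\mapsto(1-1/D)y+y_0/D$ of $\mathcal K$ into itself. Its Jacobian is at least $c$. It reduces $e^{\ip\theta y}$ by at most a constant factor, and the same holds for $\omega$ by concavity of $1-|y|^2$. Each factor of $\chi$ is concave, nonnegative on $\mathcal K$, and at least $c/d$ at $y_0$. So $\chi\ge D^{-C}$ on the image, and a change of variables proves (a).

For (b), let $R$ be a polynomial and $b\ge1$ an integer. Since $\chi$ vanishes on $\partial\mathcal K$, we have the distributional identity
\[
\partial_l(R\chi^b\omega\one_{\mathcal K})=\Big(\chi\,\partial_lR+bR\,\partial_l\chi-2\gamma y_lR\,\frac{\chi}{1-|y|^2}\Big)\chi^{b-1}\omega\one_{\mathcal K}.
\]
The expression in parentheses is a polynomial of degree at most $\deg R+3$. Its coefficient norm is at most $d^C\|R\|_1$ when $b,\deg R\le4d$. Iteration gives
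\[
Q(-\partial)(\chi^n\omega\one_{\mathcal K})=P\omega\one_{\mathcal K},
\]
with $\deg P\le4n$ and $\|P\|_1\le d^{Cn}\|Q\|_1$. Writing $P$ in the coordinates of $z$ costs at most a further factor $d^{2n}$. Integration by parts against $e^{\ip\theta y}$ finishes the proof.
\end{proof}

\noindent\textbf{Decomposing a linear combination.} The vector $\mathbf f$ defines a functional
\[
f(F)=\sum_{i=1}^q\big(b_iF(\theta_i)+\ip{v_i}{\nabla F(\theta_i)}\big),\qquad b_i\in\R,\ v_i\in\R^d,
\]
with $\ip{\mathbf f}{\mathbf O_\circ}=f(\wh\mu_\circ)$. Put $r_i=|\ell(\theta_i)-t_j|$. Sparsity and the range of $t_j$ give $W\le r_i\le0.07$ and $q\le0.07/W$.

Form the union of the open complex balls of radius $1/d$ about the queries. Each connected component has diameter at most $2q/d\le1/4$. Choose one query $\theta_p$ in each component and call the component $\Omega_p$. Write $f=\sum_pf_p$, where $f_p$ contains the terms from $\Omega_p$, and define
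\[
\|f_p\|=\sup\big\{|f_p(F)|:\ F\text{ holomorphic on }\Omega_p,\ |F|\le E_{r_p/4}(\theta_p)\big\},\qquad S=\max_p\|f_p\|.
\]
Cauchy's estimate shows that $S<\infty$. Since polynomials can interpolate arbitrary values and gradients at distinct points, $S>0$ whenever $\mathbf f\ne0$.

\medskip
\noindent\textbf{Upper bound on the signal.} By Lemma~\ref{lem:local}(i), the locations of the queries in one component lie on the same side of $t_j$. Thus $\ip{\mathbf f}{\mathbf O_j-\mathbf O_\circ}=\sum_pf_p(\wh{\Delta_j^\pm})$, with one sign for each component. For any real random variable $Z$ with $\|Z\|_{L^2}=1$, the function $\E[Z\wh{\Delta_j^\pm}]$ is holomorphic. By Lemma~\ref{lem:local}(iv), it is bounded on $\Omega_p$ by $E_{r_p}(\theta_p)\le E_{r_p/4}(\theta_p)$. Taking the supremum over $Z$ gives
\begin{equation}\label{eq:signal}
\big\|\ip{\mathbf f}{\mathbf O_j-\mathbf O_\circ}\big\|_{L^2}\le qS.
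\end{equation}

\noindent\textbf{Lower bound on the noise.} Fix $p$ with $\|f_p\|=S$, and choose an admissible $F$ with $|f_p(F)|\ge S/2$. Write $r=r_p$, $\nu=\nu^{\theta_p}$, $\lambda=\lambda(\theta_p)$ and $D=d+|\theta_p|$. Call a component $\Omega_{p'}$ \emph{near} if $r_{p'}\le4r$, and \emph{far} otherwise.

Let $k$ be the number of queries in near components. They all have $r_i\le5r$, so $k\le5r/W$. Let $U$ be spanned by their vectors $\theta_i$ and $v_i$, together with the codeword of $\nu$ if it has one. Then $\dim U\le3k$. Set $n=6k^2$, and note that $4n\le d$.

Take $\chi$ from Lemma~\ref{lem:mult}. For $\zeta\in\Omega_p$ and $z\in\Sph$, we have $\operatorname{Re}e^{\ip{\zeta-\theta_p}z}\ge1/2$. Hence
\[
\big|\wh{\chi^n\nu}(\zeta)\big|\ge\tfrac12\,\wh{\chi^n\nu}(\theta_p)\ge D^{-Cn}M(\theta_p).
\]
Apply Lemma~\ref{lem:interp} to the $k$ near queries, with $\Omega=\Omega_p$ and $H=F/\wh{\chi^n\nu}$. Then apply Lemma~\ref{lem:mult}(b). We obtain a polynomial $P$ of degree at most $4n$ such that
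\[
f_p(\wh{P\nu})=f_p(F),\qquad f_{p'}(\wh{P\nu})=0\quad\text{for every other near component},
\]
and $\|P\|_1\le D^{Cn}e^{-c_1\lambda r^2/16}$. The constant $C$ here does not depend on $C_2$. Since $\log D\le4\lambda(\log d)/d$,
\[
n\log D\le\frac{150\,r^2}{W^2}\cdot\frac{4\lambda\log d}{d}=\frac{600\,\lambda r^2}{(C_1C_2)^2}.
\]
We also have $\lambda r^2\ge(C_1C_2)^2\log d$. A sufficiently large $C_2$ therefore ensures that
\begin{equation}\label{eq:small}
d^{4\deg P+6}\,\|P\|_1\le e^{-c_1\lambda r^2/32}\le d^{-10}.
\end{equation}

Suppose that a far component $\Omega_{p'}$ exists. Then $r<0.07/4$, so $\ell(\theta_p)\in[0.81,0.89]$. By Lemma~\ref{lem:local}(ii), $\nu=\nu_{x,i}$ with $i<d$ and
\[
|t_i-\ell(\theta_{p'})|\ge r_{p'}-r-w\ge r_{p'}/2.
\]
Lemma~\ref{lem:local}(iii) and \eqref{eq:small} give $|\wh{P\nu}|\le2d^{-10}E_{r_{p'}/4}(\theta_{p'})$ on $\Omega_{p'}$. Consequently $|f_{p'}(\wh{P\nu})|\le2d^{-10}S$. Summing over all components,
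\[
|f(\wh{P\nu})|\ge S/2-2qd^{-10}S\ge S/4.
\]

For each $|\alpha|\le d$, the random variable $f(\wh\mu_\circ)$ has an independent Gaussian summand with standard deviation at least $d^{-4|\alpha|-6}|f(\wh{z^\alpha\nu})|$. Expanding $P$ into monomials and using \eqref{eq:small}, we conclude that
\[
S/4\le|f(\wh{P\nu})|\le d^{4\deg P+6}\|P\|_1\,\sd\big(f(\wh\mu_\circ)\big)\le d^{-10}\,\sd\big(\ip{\mathbf f}{\mathbf O_\circ}\big).
\]
This shows that the covariance is nonsingular. Together with \eqref{eq:signal} and $4q\le d$, it proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:transcript}}

\noindent\textbf{A list is sparse at most indices.} Fix $q$ queries and suppose that \eqref{eq:sparse} fails at $j$. Then, for some integer $k\ge1$, the interval of radius $kW$ about $t_j$ contains at least $k$ of the locations. By the finite Vitali covering lemma, we can choose disjoint intervals of this kind whose triples cover all such $t_j$. Their integers $k$ sum to at most $q$. Since the $t_j$ have spacing $1/(10d)$, sparsity fails for at most $CqWd$ indices. This is at most a fraction $CqW$ of $\mathcal J$.

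\medskip
\noindent\textbf{Comparing the transcripts.} Let $n=q(d+1)\le d^2$, and let $\mathcal S_j\subset\R^n$ be the set of transcripts whose query list is sparse at $j$. Every prefix of a sparse list is sparse. By Lemma~\ref{lem:mask}, both fields have nonsingular covariance on such a list.

Each query is a function of the earlier answers. The density of a transcript $\mathbf o\in\mathcal S_j$ is therefore a product of the usual Gaussian conditional densities. This product equals the density at $\mathbf o$ of the \emph{nonadaptive} observation at the query list generated by $\mathbf o$. This observation is standard in average-case complexity \citep{traub1988}.

Fix that list, and apply the affine map that sends $\mathbf O_\circ$ to $\mathcal N(0,I_n)$. By Lemma~\ref{lem:mask}, it sends $\mathbf O_j$ to $\mathcal N(\mathbf v,\Sigma)$, where $|\mathbf v|\le d^{-9}$ and $\|\Sigma-I_n\|_{\mathsf{op}}\le3d^{-9}$. If $\mathbf a$ is the image of $\mathbf o$, then
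\[
\log\frac{\mathrm d\Prob_j}{\mathrm d\Prob_\circ}(\mathbf o)
=-\frac12\log\det\Sigma-\frac12(\mathbf a-\mathbf v)^\top\Sigma^{-1}(\mathbf a-\mathbf v)+\frac12|\mathbf a|^2
\ge-Cd^{-9}\big(n+|\mathbf a|^2\big).
\]
The quantity $|\mathbf a|^2$ is the sum of the squared standardized innovations along the transcript. Under $\Prob_\circ$, each innovation is conditionally standard normal as long as the current list is sparse. Hence $\E_\circ[|\mathbf a|^2\one_{\mathcal S_j}]\le n$. Using $1-e^{-s}\le s$, we get
\[
\TV(\Prob_\circ,\Prob_j)\le\Prob_\circ(\mathcal S_j^{\mathrm c})+Cd^{-9}n\le\Prob_\circ(\mathcal S_j^{\mathrm c})+Cd^{-7}.
\]
Average over $j$ and apply the first part to each transcript.\qed

\section{Proof of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:code}}

Draw $n=N/2$ independent uniform points and add their negatives. We use the relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{boucheron2005}. For a class of VC dimension $v$, they imply that with probability at least $0.9$, the empirical measure $\sigma_n$ satisfies
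\[
|\sigma_n(A)-\sigma(A)|\le C\Big(\sqrt{\sigma(A)\,v(\log n)/n}+v(\log n)/n\Big)
\]
for every set $A$ in the class. Caps have $v\le d+1$, and $\log n\le d$. Applying this to $A$ and $-A$ gives \eqref{eq:caps}.

With probability at least $1-N^2e^{-d/200}$, all distinct codewords have inner product at most $0.1$. Fix a codebook with both properties. For distinct $x,x'\in\mathcal C$,
\[
\ip ux+\ip u{x'}\le|x+x'|\le\sqrt{2.2}<1.5,
\]
so at most one of these inner products exceeds $0.75$. The cap $\{z:\ip uz>h(u)\}$ contains no codeword, so \eqref{eq:caps} gives $N\overline g(h(u))\le Cd^2$. Finally, $\overline g(0.04)\ge e^{-0.00081d}$ for large $d$, and hence $h(u)\ge0.04$.\qed

\subsection{Proof of Lemma~\ref{lem:targets}}

Let $\mathcal E$ be the event that $|\xi_\alpha|\le d$ for all coefficients of all the polynomials. There are $e^{O(d)}$ coefficients, so $\Prob(\mathcal E)\ge1/2$. On $\Sph$ we have $\sum_{|\alpha|=n}|z^\alpha|\le d^{n/2}$. Thus, on $\mathcal E$, all the polynomials are bounded by $2d^{-3}$, and $\mu_j$ is positive.

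The first two terms of \eqref{eq:muj} have mass $O(1/d)$. The third has density $1+O(1/d)$ with respect to $\nu_j$. This proves the TV claim.

Now let $Z\sim\nu_j$, let $A_{x,j}$ be its cell, and put $Y=\sqrt d\,Z+\xi$. With probability at least $1-C/d$,
\[
\big|\ip Yx/\sqrt d-t_j\big|\le2\sqrt{(\log d)/d}.
\]
Every other codeword has $\ip Z{x'}\le0.75$. Except with probability $Ne^{-d/800}\le e^{-cd}$, all codewords also satisfy $\ip\xi{x'}/\sqrt d\le0.05$. Since $t_j\ge0.83$, the maximum defining $\mathcal Y_j$ is then attained at $x$, and $Y\in\mathcal Y_j$. Combining this with the TV claim finishes the proof.\qed

\begin{thebibliography}{99}

\bibitem[Anari et~al.(2024)]{anari2024}
N.~Anari, R.~Gao, and A.~Rubinstein.
Parallel sampling via counting. \emph{STOC}, 2024.

\bibitem[Benton et~al.(2024)]{benton2024}
J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis.
Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.

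\bibitem[Boucheron et~al.(2005)]{boucheron2005}
S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Chen et~al.(2023)]{chen2023}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R.~Zhang.
Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023.

\bibitem[Chen et~al.(2026a)]{ccdr2026}
F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin.
High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

\bibitem[Chen et~al.(2026b)]{settling2026}
F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang, and M.~S.~Zhang.
Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

\bibitem[Ho et~al.(2020)]{ho2020}
J.~Ho, A.~Jain, and P.~Abbeel.
Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

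\bibitem[Jiao and Li(2024)]{jiao2024}
Y.~Jiao and G.~Li.
Instance-dependent convergence theory for diffusion models. arXiv:2410.13738, 2024.

\bibitem[Jiao et~al.(2025)]{jiao2025}
Y.~Jiao, Y.~Zhou, and G.~Li.
Optimal convergence analysis of DDPM for general distributions. Preprint, 2025.

\bibitem[Kou and Wang(2026)]{kou2026}
Y.~Kou and Y.~Wang.
Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

\bibitem[Liu(2026)]{liu2026}
J.~Liu.
Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.

\bibitem[Ransford(1995)]{ransford1995}
T.~Ransford.
\emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem[Song et~al.(2021)]{song2021}
Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon, and B.~Poole.
Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem[Traub et~al.(1988)]{traub1988}
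J.~F.~Traub, G.~W.~Wasilkowski, and H.~Wo\'zniakowski.
\emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem[Wang and Zhang(2026)]{wang2026}
S.~Wang and X.~Zhang.
Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

\bibitem[Watson(1944)]{watson1944}
G.~N.~Watson.
\emph{A Treatise on the Theory of Bessel Functions}, second edition. Cambridge University Press, 1944.

\bibitem[Xun and Price(2026)]{xun2026}
Z.~Xun and E.~Price.
Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

\end{thebibliography}

\end{document}
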